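\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{scenario}{Scenario}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Certified Huber-based System Identification:\\ The Best of Both Worlds Across Noise and Attack Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linearly parameterized nonlinear system is observed along one trajectory of length $T$. It is driven either by zero-mean noise or by adversarial attacks of probability $p<1/2$, and the analyst does not know which. Kim and Lavaei showed that the Huber estimator has error $\mathcal O(1/\sqrt T)$ under symmetric noise and a bounded, nonvanishing error under attacks. We give a single estimator that has the least-squares rate under noise, symmetric or not, and recovers the system exactly under attacks. It needs no knowledge of the system or disturbance parameters. In place of symmetry, we require only that no nonzero value of the noise have probability above $1/2$. This threshold is sharp: if $1/2$ is replaced by any larger number, no estimator is consistent in both regimes. Exact recovery takes $\tilde{\mathcal O}(\kappa^2/(p(1-2p)^2))$ steps, where $\kappa$ is the ratio of disturbance size to excitation. The earlier guarantee needed $\kappa^{10}$ in place of $\kappa^2$ and a polynomial factor in the inverse stability margin. A lower bound matches our trajectory length up to logarithms when $\kappa^2\ge16/(1-2p)$.
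\end{abstract}

\section{Introduction}

Many systems cannot be restarted for an experiment, so their models must be learned from one run, under whatever disturbances occur during it. We consider
\begin{equation}\label{sys}
x_{t+1}=\bar A\phi(x_t)+w_t,\qquad t=0,\dots,T-1,
\end{equation}
with state $x_t\in\R^n$, disturbance $w_t\in\R^n$, and known basis functions $\phi:\R^n\to\R^m$. The task is to estimate the matrix $\bar A$, whose rows are $\bar a_1^\top,\dots,\bar a_n^\top$, from $x_0,\dots,x_T$.

The right method depends on the disturbance. Under \emph{zero-mean noise}, least squares attains the optimal rate $1/\sqrt T$ \cite{simchowitz}. Under \emph{sparse adversarial attacks}, nonsmooth estimators such as the $\ell_1$-norm estimator return $\bar A$ exactly after finitely many steps \cite{prevailing,zhang}. Each method can be inconsistent in the other regime.

Kim and Lavaei \cite{KL} studied the case where the regime is unknown, using the Huber loss \cite{huber} with threshold $\mu$. They proved an $\mathcal O(1/\sqrt T)$ error under noise that has mass near zero, provided that the noise is symmetric or $\phi$ is linear, and an $\mathcal O(\mu)$ error under attacks. Their extended version \cite{KL2} states the same two bounds, which to our knowledge are the best available for this problem. They leave open whether one estimator can match both specialized methods, and for which noise distributions.

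\textbf{Contribution.} We add to the Huber estimator a search for an exact fit, together with a test that certifies the fit on held-out data. We prove the following.
\begin{enumerate}
\item If no nonzero disturbance value has conditional probability above $1/2$, then with high probability no wrong matrix is certified, at any $T$. The estimator therefore attains the least-squares rate without symmetry, independence, or mass near zero. For symmetric noise and finite $\mu$, we also sharpen the bound of \cite{KL} (Theorem~\ref{thm:noise}).
\item Under attacks, the same estimator recovers $\bar A$ exactly, from a trajectory of nearly optimal length (Theorems~\ref{thm:attack} and \ref{thm:length}).
\item The constant $1/2$ cannot be increased, for any estimator (Theorem~\ref{thm:atom}).
\end{enumerate}
Table~\ref{tab} compares the guarantees. Linear systems whose noise has a heavier atom are covered in \cite{KL}, and we treat them with one additional check (Proposition~\ref{prop:linear}).

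\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{Kim and Lavaei \cite{KL,KL2}}&\multicolumn{2}{c}{This paper}\\
Regime&Error&Length&Error&Length\\\hline
Symmetric noise, $\mu<\infty$&$\frac{\mu\kappa}{q\lambda(1-\gamma)\sqrt T}$&$\frac{\kappa^4}{q^2(1-\gamma)^4}$&$\frac{\min\{\mu,\sigma\}\sqrt m}{q\lambda\sqrt T}$&$\frac{m\kappa^2}{q^2(1-\gamma)^2}$\\
Asymmetric noise, nonlinear $\phi$&\multicolumn{2}{c|}{no guarantee}&$\frac{\sigma\sqrt m}{\lambda\sqrt T}$&$\kappa^2$\\
Attacks&$\frac{\mu\kappa^4}{p(1-2p)\lambda}$&$\frac{\kappa^{10}}{p(1-2p)^2(1-\gamma)^2}$&$0$&$\frac{\kappa^2}{p(1-2p)^2}$
\end{tabular}
\caption{Row-wise error and sufficient trajectory length, up to logarithmic factors. The parameters are defined in Sections~\ref{sec:form} and \ref{sec:main}, and always $m\le4\kappa^2$. The second row uses $\mu=\infty$ and Assumption~\ref{as:atom}. Our third row holds for every $\mu\in(0,\infty]$.}
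\label{tab}
\end{table}

Several tools come from earlier work. Returning an exact fit to a majority of the data is a classical goal of robust regression \cite{RL}. Our semidefinite program is a small, explicit variant of the sum-of-squares relaxation with a spectral constraint of Chen, Koehler, Moitra and Yau \cite{CKMY}. Our rescaling of the regressors is an online analogue of the radial isotropic rescaling used for exact regression with independent samples in \cite{DPT}, and is related to online leverage scores \cite{CMP}. Matrix concentration under an evolving normalization is due to Goranci et al.\ \cite{goranci}; we prove the version we need. Fitting on one half of the data and testing on the other with an exponential statistic is as in \cite{WRB}. The analysis of least squares itself follows the self-normalized method of \cite{APS}.

\textbf{Outline.} Section~\ref{sec:form} gives the assumptions, Section~\ref{sec:est} the estimator, and Section~\ref{sec:main} the results. Sections~\ref{sec:p1}--\ref{sec:p4} contain the proofs, and Section~\ref{sec:conc} concludes.

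\textbf{Notation.} We write $\phi_t=\phi(x_t)$, and $x^{(i)}$ for the $i$th entry of $x$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_\Gamma^2=v^\top\Gamma v$. The symbols $\otimes$ and $\ind\{\cdot\}$ denote the Kronecker product and the indicator. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences. Throughout, $T\ge2$ and $\delta\in(0,1)$.

\section{Problem Formulation and Core Assumptions}\label{sec:form}

Let $\F_t$ be the sigma-algebra generated by $x_0,\dots,x_t$. Assumptions~\ref{as:stab}--\ref{as:exc} are those of \cite{KL}.

\begin{assumption}[Stability]\label{as:stab}
The map $\phi$ is $L$-Lipschitz, $\phi(0)=0$, and $\gamma:=L\|\bar A\|<1$.
\end{assumption}

\begin{assumption}[Sub-Gaussian Disturbance]\label{as:subg}
For some $\sigma>0$ and all $t,i$, we have $\E\exp((x_0^{(i)}/\sigma)^2)\le e$ and $\E[\exp((w_t^{(i)}/\sigma)^2)\mid\F_t]\le e$.
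\end{assumption}

The first scenario below contains the independent zero-mean noise of \cite{KL}. The second is their attack model.

\begin{scenario}[Zero-mean Noise]\label{sc:noise}
$\E[w_t\mid\F_t]=0$ for all $t$.
\end{scenario}

\begin{scenario}[Sparse Adversarial Attack]\label{sc:attack}
There are independent $\mathrm{Bernoulli}(p)$ variables $\xi_t$, with $0<p<1/2$ and $\xi_t$ independent of $\F_t$, such that $w_t=0$ whenever $\xi_t=0$. When $\xi_t=1$, an adversary who knows $\F_t$ chooses $w_t$.
\end{scenario}

\begin{assumption}[Expected Excitation]\label{as:exc}
There is $\lambda>0$ such that, for all $t\ge1$, we have $\E[\phi_t\phi_t^\top\mid\F_{t-1}]\succeq\lambda^2I$ in Scenario~\ref{sc:noise}, and $\E[\phi_t\phi_t^\top\mid\xi_{t-1}=1,\F_{t-1}]\succeq\lambda^2I$ in Scenario~\ref{sc:attack}.
\end{assumption}

The next assumption replaces both symmetry and mass near zero.

\begin{assumption}[No Dominant Nonzero Atom]\label{as:atom}
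For every $t$, almost surely, the conditional law of the vector $w_t$ given $\F_t$ gives mass at most $1/2$ to each point of $\R^n\setminus\{0\}$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:atom} holds if the conditional law is symmetric, since $c$ and $-c$ then have equal mass. It holds if even one coordinate of $w_t$ has a conditional density. It also holds automatically in Scenario~\ref{sc:attack}. The mass at zero is unrestricted.
\end{remark}

Put $\nu=\lambda$ in Scenario~\ref{sc:noise} and $\nu=\sqrt p\,\lambda$ in Scenario~\ref{sc:attack}, so that $\E[\phi_t\phi_t^\top\mid\F_{t-1}]\succeq\nu^2I$ in both. Our bounds use
\[
K=\sqrt n\,L\sigma,\qquad \kappa=\frac K\lambda,\qquad \ell=\log\frac{8nTK}{(1-\gamma)\nu\delta}.
\]
Lemma~\ref{lem:basic} shows that $m\nu^2\le4K^2$. In particular, $m\le4\kappa^2$ in Scenario~\ref{sc:noise}, where Table~\ref{tab} uses this relation.

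\section{Certified Huber-based System Identification}\label{sec:est}

For $\mu\in(0,\infty]$, let $H_\mu(y)=y^2/2$ if $|y|\le\mu$, and $H_\mu(y)=\mu|y|-\mu^2/2$ otherwise. The Huber estimator $\hat A_\mu$ is any minimizer of
\[
\sum_{t=0}^{T-1}\sum_{i=1}^nH_\mu\bigl(x_{t+1}^{(i)}-a_i^\top\phi_t\bigr).
\]
The choice $\mu=\infty$ gives least squares.

We will rescale the regressors so that no single sample dominates any direction. Given an interval $\I$ of times and parameters $d\ge1$, $r\ge0$, set $\Gamma_t=I$ at the first time of $\I$, and for $t\in\I$ let
\begin{equation}\label{rescale}
z_t=\frac{\phi_t}{\max\{r,\|\phi_t\|_{\Gamma_t^{-1}}\}},\qquad \Gamma_{t+1}=\Gamma_t+\frac1dz_tz_t^\top,
\end{equation}
with $z_t=0$ if $\phi_t=0$. Writing $G=\sum_{t\in\I}z_tz_t^\top$, we have
\begin{equation}\label{gam}
z_tz_t^\top\preceq\Gamma_t,\qquad I\preceq\Gamma_t\preceq I+G/d.
\end{equation}
The estimator uses $r=0$. A positive $r$ appears only in the analysis.

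Let $N=\lfloor T/2\rfloor$, $\I_1=\{0,\dots,N-1\}$, $\I_2=\{N,\dots,T-1\}$, and $\beta=\log(8mT^2/\delta)$. For each $\eta=2^{-j}$, $j=1,\dots,\lceil\log_2T\rceil$, perform three steps.

\textbf{Step 1 (Rescale).} Run \eqref{rescale} separately on $\I_1$ and $\I_2$, with $r=0$ and $d=2\beta/\eta^2$.

\textbf{Step 2 (Fit).} For each row $i$, look for symmetric $(m+1)\times(m+1)$ matrices $W$ and $W_t$, $t\in\I_1$, such that
\begin{equation}\label{sdp}
\begin{gathered}
W_{m+1,m+1}=1,\qquad 0\preceq W_t\preceq W,\qquad W_t\begin{bmatrix}\phi_t\\-x_{t+1}^{(i)}\end{bmatrix}=0,\\
\sum_{t\in\I_1}z_tz_t^\top\otimes(2W_t-W)\succeq0.
\end{gathered}
\end{equation}
If some row is infeasible, discard $\eta$. Otherwise, select solutions by a fixed measurable rule, and let $\tilde a_i$ be the first $m$ entries of the last column of $W$. These rows form the candidate $\tilde A$.

\textbf{Step 3 (Certify).} For $t\in\I_2$, let $s_t=1$ if $x_{t+1}=\tilde A\phi_t$, and $s_t=-1$ otherwise. Call $\tilde A$ \emph{certified} if
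\begin{equation}\label{test}
\sum_{t\in\I_2}(s_t-\eta)z_tz_t^\top\succeq\frac\beta\eta I.
\end{equation}

The \emph{certified Huber estimator} $\hat A$, with rows $\hat a_i^\top$, is the certified candidate with the largest $\eta$. If there is none, $\hat A=\hat A_\mu$. Its only parameters are $\delta$ and $\mu$, and $\mu=\infty$ is allowed.

Step 2 succeeds whenever the undisturbed samples outweigh the others in every direction. To state this, let $\bar s_t=1$ if $w_t=0$, and $\bar s_t=-1$ otherwise.

\begin{proposition}\label{prop:sdp}
If $\sum_{t\in\I_1}\bar s_tz_tz_t^\top\succ0$, then \eqref{sdp} is feasible for every $i$, and every solution gives $\tilde a_i=\bar a_i$.
\end{proposition}

\begin{proof}
Let $v=(\bar a_i^\top,1)^\top$. The choice $W=vv^\top$, $W_t=\ind\{w_t=0\}W$ is feasible, because $2W_t-W=\bar s_tW$.

Now take any solution. Put $P=[\,I\ \ {-\bar a_i}\,]\in\R^{m\times(m+1)}$ and $U=PWP^\top\succeq0$. Evaluate the last constraint at the vector $\sum_{j=1}^me_j\otimes P^\top e_j$, where $e_j$ are the standard basis vectors. This gives
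\[
0\le\sum_{t\in\I_1}z_t^\top P(2W_t-W)P^\top z_t.
\]
If $w_t=0$, then $P^\top z_t$ is a multiple of $(\phi_t^\top,-x_{t+1}^{(i)})^\top$, so the summand equals $-z_t^\top Uz_t$. Otherwise the summand is at most $z_t^\top Uz_t$, since $W_t\preceq W$. Hence $\tr(U\sum_t\bar s_tz_tz_t^\top)\le0$, which forces $U=0$. As $W\succeq0$, we get $PW=0$. The last column of $PW$ is $\tilde a_i-\bar a_i$.
\end{proof}

\begin{remark}
Counting exact fits would not be a valid substitute for \eqref{test}. If $w_t$ is usually zero and $\phi_t$ usually lies in a proper subspace, then wrong matrices also fit most samples. Condition \eqref{test} asks for a significant majority in every direction, and the grid of values $\eta$ removes the need to know $p$.
\end{remark}

\section{Main Results: The Best of Both Worlds}\label{sec:main}

We begin with the fact that certification does no harm. It requires no stability, excitation, moment condition, or minimum trajectory length.

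\begin{proposition}\label{prop:sound}
Under Assumption~\ref{as:atom} alone, with probability at least $1-\delta/8$, every certified candidate equals $\bar A$. On this event, $\hat A\in\{\bar A,\hat A_\mu\}$.
\end{proposition}

The first main theorem concerns noise. Define
\[
D=m\log\Bigl(1+\frac{\kappa^2\log(2/\delta)}{m(1-\gamma)^2}\Bigr)+\log\frac{2n}\delta .
\]

\begin{theorem}\label{thm:noise}
Consider Scenario~\ref{sc:noise} under Assumptions~\ref{as:stab}--\ref{as:atom}.
\begin{enumerate}
\item[(a)] Let $\mu=\infty$. If $T\ge C\kappa^2\ell^2$, then with probability at least $1-\delta$,
\[
\max_i\|\hat a_i-\bar a_i\|\le C\,\frac\sigma\lambda\sqrt{\frac DT}.
\]
\item[(b)] Let $\mu<\infty$. Suppose that $w_t$ is symmetric given $\F_t$, and that $\PP(|w_t^{(i)}|\le\mu/2\mid\F_t)\ge q>0$, for all $t,i$. If $T\ge Cm\kappa^2\ell^2/(q^2(1-\gamma)^2)$, then with probability at least $1-\delta$,
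\[
\max_i\|\hat a_i-\bar a_i\|\le C\,\frac{\min\{\mu,\sigma\}}{q\lambda}\sqrt{\frac DT}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:D}
The inequalities $\log(1+y)\le y$ and $1+ab/m\le(1+a)e^{b/m}$ give
\[
D\le\frac{C\kappa^2\log(2n/\delta)}{(1-\gamma)^2},\qquad
D\le m\log\Bigl(1+\frac{\kappa^2}{(1-\gamma)^2}\Bigr)+2\log\frac{2n}\delta\le Cm\ell.
\]
By the first bound, the error in (b) is never of larger order than that in \cite[Theorem 1]{KL}. By the second, the factor $\kappa/(1-\gamma)$ there is replaced by $\sqrt m$, up to logarithms.

The rate in (a) is optimal up to logarithms. Take $n=m+1$, let $\phi$ return the first $m$ coordinates, set the first $m$ rows of $\bar A$ to zero, and use Gaussian noise. Estimating the last row is then Gaussian linear regression, whose classical minimax error is of order $(\sigma/\lambda)\sqrt{m/T}$.
\end{remark}

The second main theorem concerns attacks. It holds for every $\mu$, including $\mu=\infty$.

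\begin{theorem}\label{thm:attack}
Consider Scenario~\ref{sc:attack} under Assumptions~\ref{as:stab}--\ref{as:exc}. If
\begin{equation}\label{Tattack}
T\ge\frac{C\kappa^2\ell^2}{p(1-2p)^2},
\end{equation}
then $\hat A=\bar A$ with probability at least $1-\delta$.
\end{theorem}

The next two theorems show that the constant in Assumption~\ref{as:atom} is sharp and that \eqref{Tattack} is nearly so.

\begin{theorem}\label{thm:atom}
Let $\epsilon\in(0,1/4]$ and $n=m=1$. There are an instance $\PP_*$ of Scenario~\ref{sc:attack} with $\bar A=0$, and a family $\{\PP_b\}$ of instances of Scenario~\ref{sc:noise} with $\bar A=1/2$, with the following properties. All satisfy Assumptions~\ref{as:stab}--\ref{as:exc} with the same $\phi,L,\sigma,\lambda$. Under each $\PP_b$, the noise is independent and has no atom of mass above $1/2+\epsilon$. For every $T$ and every estimator $\hat a$,
\[
\PP_*\bigl(|\hat a|\ge\tfrac14\bigr)+\sup_b\PP_b\bigl(|\hat a-\tfrac12|\ge\tfrac14\bigr)\ge1.
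\]
Moreover, every sequence of estimators that is consistent under $\PP_*$ is inconsistent under some fixed $\PP_b$.
\end{theorem}

\begin{theorem}\label{thm:length}
Let $n\ge1$, $p\in(0,1/2)$, and $L,\sigma,\lambda>0$ satisfy $\kappa^2\ge16/(1-2p)$. There are two instances of Scenario~\ref{sc:attack} with a common $\phi$, $m=1$ and $\gamma=1/2$, satisfying Assumptions~\ref{as:stab}--\ref{as:exc}, such that any estimator recovering $\bar A$ with probability at least $3/4$ in both needs
\[
T\ge\frac{\kappa^2}{256\,p(1-2p)^2}.
\]
\end{theorem}

Theorem~\ref{thm:length} applies even to estimators that know the regime. The obstruction in Theorem~\ref{thm:atom} uses a nonlinear $\phi$, and for linear $\phi$ it can be avoided. Let $f^{(i)}(a)=\sum_{t<T}|x_{t+1}^{(i)}-a^\top\phi_t|$ and $\tau=T^{3/4}\max_{t<T}\|\phi_t\|$. Consider the condition
\begin{equation}\label{sharp}
f^{(i)}(\tilde a_i+v)-f^{(i)}(\tilde a_i)\ge\tau\|v\|_\infty\qquad\text{for all }v\in\R^m\text{ and all }i.
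\end{equation}
It says that every $\pm\tau e_j$ is a subgradient of $f^{(i)}$ at $\tilde a_i$, so it can be checked by linear programming.

\begin{proposition}\label{prop:linear}
Suppose that Assumptions~\ref{as:stab}--\ref{as:exc} hold and that certification requires both \eqref{test} and \eqref{sharp}.
\begin{enumerate}
\item[(a)] In Scenario~\ref{sc:noise}, let $\phi$ be linear and let $x_0,w_0,w_1,\dots$ be independent and zero-mean, with arbitrary atoms. If $T\ge C(\kappa\ell/(1-\gamma))^4$, then $\hat A\in\{\bar A,\hat A_\mu\}$ with probability at least $1-\delta$.
\item[(b)] In Scenario~\ref{sc:attack}, Proposition~\ref{prop:sound} still holds for every $T$. If $T\ge C\bigl(\kappa^2\ell/(p(1-2p)(1-\gamma)^2)\bigr)^4$, then $\hat A=\bar A$ with probability at least $1-\delta$.
\end{enumerate}
\end{proposition}

In the linear case, this variant thus keeps both guarantees of \cite{KL}, at their trajectory lengths up to logarithms. It also becomes exact under attacks, though at a larger length than \eqref{Tattack}.

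\begin{remark}
The estimator solves $\mathcal O(n\log T)$ semidefinite programs of polynomial size, so it costs more than the Huber estimator. Its equality tests presume exact data and arithmetic. We claim no improved error when noise and attacks occur together. However, the proof of Proposition~\ref{prop:sound} does not use the definition of $\hat A_\mu$. One may therefore substitute any fallback, such as the two-stage estimator of \cite{KL2}, and keep its guarantee under Assumption~\ref{as:atom} with an added failure probability of $\delta/8$.
\end{remark}

\section{Proof of Theorem~\ref{thm:noise}}\label{sec:p1}

We first prove three lemmas that apply to both scenarios. Let $\zeta_0=L\|x_0\|$ and $\zeta_t=L\|w_{t-1}\|$ for $t\ge1$. Define
\[
R=4K\sqrt\ell,\qquad M=\frac R{1-\gamma},\qquad V=\sum_{t=0}^{T-1}\phi_t\phi_t^\top,\qquad \mathcal E=\{\zeta_t\le R\text{ for }0\le t\le T\}.
\]
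For $t\ge1$, the vector $\tilde\phi_t=\phi(\bar A\phi_{t-1})$ is $\F_{t-1}$-measurable and satisfies $\|\phi_t-\tilde\phi_t\|\le\zeta_t$.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{as:stab}--\ref{as:exc}, the following hold.
\begin{enumerate}
\item[(a)] $m\nu^2\le4K^2$. Consequently, $\ell\ge2$, $\beta\le2\ell$, and $R^2/\nu^2\ge4m\ell$.
\item[(b)] $\PP(\mathcal E^c)\le\delta/8$, and $\max_{t\le T}\|\phi_t\|\le M$ on $\mathcal E$.
\item[(c)] $\tr V\le TK^2(1+\log(8/\delta))/(1-\gamma)^2$ with probability at least $1-\delta/8$.
\item[(d)] $\E[\phi_t\phi_t^\top\ind\{\zeta_t\le R\}\mid\F_{t-1}]\succeq\nu^2I/2$ for $t\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Jensen's inequality over the coordinates gives $\E e^{\zeta_t^2/K^2}\le e$, also conditionally on $\F_{t-1}$ when $t\ge1$. In particular, $\E\zeta_t^2\le K^2$. Assumption~\ref{as:stab} gives
\begin{equation}\label{geom}
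\|\phi_t\|\le\sum_{j=0}^t\gamma^{t-j}\zeta_j.
\end{equation}

(a) We have $m\nu^2\le\E\|\phi_1\|^2\le4K^2$. Thus $e^\ell\ge4nT\sqrt m/((1-\gamma)\delta)$, and the other claims follow.

(b) Markov's inequality gives $\PP(\mathcal E^c)\le(T+1)e^{1-16\ell}\le\delta/8$. The norm bound follows from \eqref{geom}.

(c) The weights $(1-\gamma)\gamma^{t-j}$ sum to at most one. Jensen's inequality, first over $j$ and then over $t$, yields $\E\exp((1-\gamma)^2\tr V/(TK^2))\le e$. Apply Markov's inequality.

(d) Fix a unit vector $u$ and condition on $\F_{t-1}$. If $|u^\top\tilde\phi_t|\ge2R$, then $(u^\top\phi_t)^2\ge R^2\ge\nu^2$ on $\{\zeta_t\le R\}$, which has probability at least $1/2$. Otherwise, $(u^\top\phi_t)^2\le9\zeta_t^2$ on $\{\zeta_t>R\}$. Since $y\le e^{y}e^{-y/2}$, truncation then removes at most $9eK^2e^{-8\ell}\le\nu^2/2$ from a second moment that is at least $\nu^2$.
\end{proof}

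The next lemma measures deviations against a normalization that grows with the data, an idea from \cite{goranci}. The proof uses the trace-exponential method of \cite{AW}.

\begin{lemma}\label{lem:conc}
Let $(\mathcal G_t)$ be a filtration, let $t$ range over an interval of at most $T$ times, and let $b>0$. Let $\Gamma_t\succ0$ be a nondecreasing sequence of $\mathcal G_t$-measurable $k\times k$ matrices, with last term $\Gamma_*$. Each of the following conclusions fails with probability at most $kTe^{-b}$.
\begin{enumerate}
\item[(a)] Let $z_t$ be $\mathcal G_t$-measurable with $z_tz_t^\top\preceq\Gamma_t$. Let $s_t\in\{-1,1\}$ be $\mathcal G_{t+1}$-measurable, with $\E[s_t\mid\mathcal G_t]\ge g$ on $\{z_t\ne0\}$ for a constant $g$. Then, for a fixed $\eta>0$,
\[
\sum_t(s_t-g+\eta/2)z_tz_t^\top\succ-(b/\eta)\Gamma_*.
\]
\item[(b)] Let $Q_t$ be $\mathcal G_{t+1}$-measurable with $0\preceq Q_t\preceq\Gamma_t$. Then
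\[
\sum_tQ_t\succeq\frac14\sum_t\E[Q_t\mid\mathcal G_t]-b\,\Gamma_*.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $Z_t$ is symmetric and $\mathcal G_{t+1}$-measurable, and that $\hat Z_t=\Gamma_t^{-1/2}Z_t\Gamma_t^{-1/2}$ satisfies
\begin{equation}\label{mgf}
\E[e^{\hat Z_t}\mid\mathcal G_t]\preceq I.
\end{equation}
Put $S_t=\sum_{j\le t}Z_j$, $\Phi_t=\tr\exp(\Gamma_t^{-1/2}S_t\Gamma_t^{-1/2})$, and $Y_t=\Gamma_t^{-1/2}S_{t-1}\Gamma_t^{-1/2}$. The Golden--Thompson inequality $\tr e^{Y+Z}\le\tr(e^Ye^Z)$ gives $\E[\Phi_t\mid\mathcal G_t]\le\tr e^{Y_t}$.

The $j$th largest eigenvalue of $Y_t$ is
\[
\max_{\dim U=j}\ \min_{0\ne u\in U}\frac{u^\top S_{t-1}u}{u^\top\Gamma_tu}.
\]
If it is positive, replacing $\Gamma_t$ by $\Gamma_{t-1}$ cannot decrease it. Each nonpositive eigenvalue contributes at most one to $\tr e^{Y_t}$. Hence $\tr e^{Y_t}\le\Phi_{t-1}+k$, while $\tr e^{Y_t}=k$ at the first time. The last $\Phi_t$ therefore has mean at most $kT$. By Markov's inequality, $\sum_tZ_t\prec b\,\Gamma_*$ except with probability $kTe^{-b}$. It remains to choose $Z_t$ and check \eqref{mgf}.

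(a) Take $Z_t=X_tz_tz_t^\top$ with $X_t=\eta(g-s_t)-\eta^2/2$. Hoeffding's lemma gives $\E[e^{X_t}\mid\mathcal G_t]\le1$ on $\{z_t\ne0\}$. Every eigenvalue of $\E[e^{\hat Z_t}\mid\mathcal G_t]$ is $1$ or $\E[e^{\theta X_t}\mid\mathcal G_t]$, where $\theta=z_t^\top\Gamma_t^{-1}z_t\in[0,1]$. The latter is at most one by Jensen's inequality.

(b) Take $Z_t=\E[Q_t\mid\mathcal G_t]/4-Q_t$. Then $\hat Z_t=P/4-Q$, where $0\preceq Q\preceq I$ and $P=\E[Q\mid\mathcal G_t]$. Its conditional mean is $-3P/4$, and its conditional second moment is $\E[Q^2\mid\mathcal G_t]-7P^2/16\preceq P$. The inequality $e^y\le1+y+3y^2/4$ for $y\le1$ gives \eqref{mgf}.
\end{proof}

The third lemma turns expected excitation into empirical excitation. The stability margin enters only through $\ell$.

\begin{lemma}\label{lem:exc}
Suppose that Assumptions~\ref{as:stab}--\ref{as:exc} hold. Run \eqref{rescale} on a fixed interval $\I\subseteq\{0,\dots,T-1\}$, with $0\le r\le R$ and $d\ge\beta$. If $|\I|\ge220\,dR^2/\nu^2$, then $\PP(\mathcal E\cap\{G\not\succeq dI\})\le\delta/16$. In particular, if $T\ge CK^2\ell^2/\nu^2$, then on $\mathcal E$, outside an event of probability $\delta/16$,
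\begin{equation}\label{gram}
V\succeq\Lambda I,\qquad\Lambda:=T\nu^2/220.
\end{equation}
\end{lemma}

\begin{proof}
Set aside the first time of $\I$. Call each other time \emph{good} if $\|\tilde\phi_t\|_{\Gamma_t^{-1}}\le2R$, and \emph{bad} otherwise. Both $\Gamma_t$ and this classification are $\F_{t-1}$-measurable.

\textbf{Bad times.} Work on $\mathcal E$, and put $c=(1-\gamma)^2$. The potential $\Psi_t=\log\det(\Gamma_t^{-1}+cI)$ is nonincreasing, and its total decrease is at most $m\log(1+1/c)\le2m\ell$. At a bad time, $\|\phi_t\|_{\Gamma_t^{-1}}>R\ge r$. Thus $v=\Gamma_t^{-1/2}z_t$ is a unit vector, and $v^\top\Gamma_tv=\|z_t\|^2\le M^2/R^2=1/c$. The Sherman--Morrison formula gives
\[
\Gamma_{t+1}^{-1}=\Gamma_t^{-1}-\frac{\Gamma_t^{-1/2}vv^\top\Gamma_t^{-1/2}}{d+1}.
\]
By the matrix determinant lemma and Jensen's inequality,
\[
e^{\Psi_{t+1}-\Psi_t}=1-\frac{v^\top(I+c\Gamma_t)^{-1}v}{d+1}\le1-\frac1{(d+1)(1+c\,v^\top\Gamma_tv)}\le1-\frac1{4d}.
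\]
So there are at most $8dm\ell\le2dR^2/\nu^2$ bad times. At least $216\,dR^2/\nu^2$ times are therefore good.

\textbf{Good times.} Let $Q_t=\phi_t\phi_t^\top\ind\{t\text{ is good},\ \zeta_t\le R\}/(9R^2)$. When the indicator is one, the denominator in \eqref{rescale} is at most $3R$. Hence $Q_t\preceq z_tz_t^\top\preceq\Gamma_t$. At good times, Lemma~\ref{lem:basic}(d) gives $\E[Q_t\mid\F_{t-1}]\succeq\nu^2I/(18R^2)$.

Apply Lemma~\ref{lem:conc}(b) with $\mathcal G_t=\F_{t-1}$ and $b=\beta$. It fails with probability at most $\delta/(8T)\le\delta/16$. When it holds, we have on $\mathcal E$, by \eqref{gam} and $\beta\le d$,
\[
G\succeq\sum_tQ_t\succeq3dI-\beta(I+G/d)\succeq2dI-G.
\]
This proves $G\succeq dI$.

For \eqref{gram}, take $\I=\{0,\dots,T-1\}$, $r=R$, and $d=T\nu^2/(220R^2)\ge\beta$. Then $V\succeq R^2G\succeq\Lambda I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
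Fix $\eta$ and condition on $\F_N$, which determines the candidate. Suppose that it exists and that $\Delta=\tilde A-\bar A\ne0$. Let $u$ be the unit vector along the first nonzero row of $\Delta$.

For $t\in\I_2$, we have $s_t=1$ exactly when $w_t=\Delta\phi_t$. The vector $\Delta\phi_t$ is $\F_t$-measurable, and it is nonzero whenever $u^\top z_t\ne0$. Assumption~\ref{as:atom} thus gives $\E[-s_t\mid\F_t]\ge0$ on $\{u^\top z_t\ne0\}$.

Apply Lemma~\ref{lem:conc}(a) with $k=1$, $g=0$ and $b=\beta$ to the sequences $-s_t$, $u^\top z_t$ and $u^\top\Gamma_tu$. By \eqref{gam} and $d=2\beta/\eta^2$, except with probability $Te^{-\beta}$,
\[
\sum_{t\in\I_2}(s_t-\eta/2)(u^\top z_t)^2<\frac\beta\eta+\frac\eta2\sum_{t\in\I_2}(u^\top z_t)^2.
\]
So \eqref{test} fails in direction $u$. There are at most $T$ values of $\eta$, and $T^2e^{-\beta}\le\delta/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
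By Proposition~\ref{prop:sound}, it suffices to bound the error of $\hat A_\mu$. We work on $\mathcal E$, the event in Lemma~\ref{lem:basic}(c), and the event \eqref{gram}.

We use the self-normalized bound \cite[Theorem 1]{APS}. It states that if $y_t$ is $\F_{t+1}$-measurable and $\E[e^{\theta y_t}\mid\F_t]\le e^{\theta^2s^2/2}$ for all $\theta\in\R$, then with probability at least $1-\delta'$,
\[
\Bigl\|\sum_{t<T}y_t\phi_t\Bigr\|_{(\Lambda I+V)^{-1}}^2\le s^2\bigl(\log\det(I+V/\Lambda)+2\log(1/\delta')\bigr).
\]
Take $y_t=H_\mu'(w_t^{(i)})$. In both cases it has conditional mean zero, and $|y_t|\le\min\{\mu,|w_t^{(i)}|\}$. By Assumption~\ref{as:subg}, we may take $s=C\min\{\mu,\sigma\}$. On our events, $V^{-1}\preceq2(\Lambda I+V)^{-1}$ and
\[
\log\det(I+V/\Lambda)\le m\log\bigl(1+\tr V/(m\Lambda)\bigr)\le CD.
\]
Write $S_i=\sum_{t<T}H_\mu'(w_t^{(i)})\phi_t$ and choose $\delta'=\delta/(8n)$. Outside a further event of probability $\delta/8$,
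\begin{equation}\label{score}
\|S_i\|_{V^{-1}}\le B:=C\min\{\mu,\sigma\}\sqrt D\qquad\text{for all }i.
\end{equation}

\textbf{Case (a).} The error in row $i$ is $V^{-1}S_i$. Its norm is at most $B/\sqrt\Lambda$, as claimed.

\textbf{Case (b).} Let $V_i=\sum_{t<T}\ind\{|w_t^{(i)}|\le\mu/2\}\phi_t\phi_t^\top$. Apply Lemma~\ref{lem:conc}(b) to these summands multiplied by $\ind\{\|\phi_t\|\le M\}$, with $\mathcal G_t=\F_t$, $\Gamma_t=M^2I$ and $b=\beta+\log n\le3\ell$. Outside a further event of probability $\delta/16$, for all $i$,
\[
V_i\succeq\frac q4V-3\ell M^2I\succeq\frac q8V.
\]
The last step uses \eqref{gram} and the assumed length.

Let $h^{(i)}$ be the Huber objective of row $i$, and suppose $M\|v\|\le\mu/2$. Each term with $|w_t^{(i)}|\le\mu/2$ stays in the quadratic region between $\bar a_i$ and $\bar a_i+v$. Using convexity for the other terms, we get
\[
h^{(i)}(\bar a_i+v)-h^{(i)}(\bar a_i)\ge-v^\top S_i+\tfrac12v^\top V_iv\ge-B\|v\|_V+\frac q{16}\|v\|_V^2.
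\]
Consider the ellipsoid $\|v\|_V=17B/q$. On it, $M\|v\|\le17MB/(q\sqrt\Lambda)\le\mu/2$, by $D\le Cm\ell$ and the assumed length. The displayed difference is therefore positive on the whole ellipsoid. By convexity, every minimizer lies inside it, and so has error at most $17B/(q\sqrt\Lambda)$.

The failure probabilities, including that of Proposition~\ref{prop:sound}, sum to at most $5\delta/8$.
\end{proof}

\section{Proof of Theorem~\ref{thm:attack}}\label{sec:p2}

Let $g=1-2p$, so that $\E[\bar s_t\mid\F_t]\ge g$. By \eqref{Tattack} and Lemma~\ref{lem:basic}(a), $T\ge6/g$. The grid therefore contains a value $\eta\in(g/6,g/3]$. For this value,
\[
\beta\le d=\frac{2\beta}{\eta^2}\le\frac{144\,\ell}{g^2},\qquad \frac{R^2}{\nu^2}=\frac{16\kappa^2\ell}p.
\]
By \eqref{Tattack}, both $\I_1$ and $\I_2$ are long enough for Lemma~\ref{lem:exc}.

Fix one of the two intervals and call it $\I$. On $\mathcal E$, outside an event of probability $\delta/16$, we have $G\succeq dI$. Lemma~\ref{lem:conc}(a) with $b=\beta$, together with \eqref{gam}, shows that except with probability $\delta/16$,
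\[
\sum_{t\in\I}(\bar s_t-g+\eta/2)z_tz_t^\top\succ-\frac\beta\eta I-\frac\eta2G.
\]
Since $g\ge3\eta$ and $\eta d=2\beta/\eta$, the two bounds give
\begin{equation}\label{major}
\sum_{t\in\I}(\bar s_t-\eta)z_tz_t^\top\succ(g-2\eta)G-\frac\beta\eta I\succeq\frac\beta\eta I.
\end{equation}

On $\I_1$, \eqref{major} implies the hypothesis of Proposition~\ref{prop:sdp}, so the candidate is $\bar A$. Then $s_t=\bar s_t$ on $\I_2$, where \eqref{major} gives \eqref{test}. Thus at least one candidate is certified. Assumption~\ref{as:atom} holds in Scenario~\ref{sc:attack}, so by Proposition~\ref{prop:sound} every certified candidate equals $\bar A$. The total failure probability is at most $\delta/8+4\delta/16+\delta/8=\delta/2$. \qed

\section{Proofs of Theorems~\ref{thm:atom} and \ref{thm:length}}\label{sec:p3}

\begin{proof}[Proof of Theorem~\ref{thm:atom}]
Independent noise cannot react to the state. We will nevertheless choose its sequence of laws at random, in such a way that the heavy atom usually cancels $\bar A\phi_t$.

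\textbf{The noise instances.} Let $x_0=0$, $\bar A=1/2$, and $\phi(x)=\min\{1,\max\{|x|-1,0\}\}$, so that $L=1$. Put $B=24/\epsilon$. Fix a binary sequence $b=(b_t)_{t\ge0}$ with $b_0=0$. Let $\alpha_t=\epsilon/2$ if $b_{t+1}=1$, and $\alpha_t=\epsilon/24$ otherwise. Under $\PP_b$, the disturbances are independent, with
\[
w_t=\begin{cases}-b_t/2&\text{with probability }1/2+\epsilon,\\
-(1-b_t)/2&\text{with probability }1/2-\epsilon-\alpha_t,\\
B&\text{with probability }\alpha_t\theta_t,\\
-B&\text{with probability }\alpha_t(1-\theta_t).\end{cases}
\]
Here $\theta_t$ is chosen so that $\E w_t=0$, that is, $\alpha_tB(2\theta_t-1)=\frac12\PP_b(w_t=-\frac12)$. Since $\alpha_tB\ge1$, we have $\theta_t\in[1/2,3/4]$.

By induction, $\phi_t\in\{0,1\}$ and $\phi_{t+1}=\ind\{|w_t|=B\}$. So Assumptions~\ref{as:stab}--\ref{as:exc} hold with $\sigma=B+1$ and $\lambda^2=\epsilon/24$. The largest atom has mass $1/2+\epsilon$.

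\textbf{Their mixture.} Draw $b_1,b_2,\dots$ independently from $\mathrm{Bernoulli}(1/3)$, and let $\PP_*$ be the resulting law. We claim that
\begin{equation}\label{post}
\PP_*(b_t=\phi_t\mid\F_t)\ge2/3.
\end{equation}
This is clear for $t=0$. For $t\ge1$, condition on $w_0,\dots,w_{t-1}$ and also on $b_0,\dots,b_{t-1}$. Among these disturbances, $b_t$ affects only the law of $w_{t-1}$, and the prior odds of $b_t=1$ are $1/2$.

If $\phi_t=0$, then $w_{t-1}\in\{0,-1/2\}$, and the likelihood ratio for $b_t=1$ is at most one. The posterior probability of $b_t=0$ is then at least $2/3$. If $\phi_t=1$, then $w_{t-1}=\pm B$, and the likelihood ratio is at least $12\cdot\frac{1/4}{3/4}=4$. The posterior probability of $b_t=1$ is then at least $2/3$. Averaging over $b_0,\dots,b_{t-1}$ proves \eqref{post}.

Now $x_{t+1}=0$ exactly when $w_t=-\phi_t/2$. Given $b$ and $\F_t$, this has probability $1/2+\epsilon$ if $b_t=\phi_t$, and at least $1/2-3\epsilon/2$ otherwise. Hence
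\begin{equation}\label{mix}
\PP_*(x_{t+1}=0\mid\F_t)\ge\frac23\Bigl(\frac12+\epsilon\Bigr)+\frac13\Bigl(\frac12-\frac{3\epsilon}2\Bigr)=\frac12+\frac\epsilon6=:1-p.
\end{equation}

\textbf{The mixture is an attack instance.} Let $\pi_t$ be the conditional law of $x_{t+1}$ given $\F_t$ under $\PP_*$, and let $\pi^0$ be the point mass at zero. By \eqref{mix}, $(\pi_t-(1-p)\pi^0)/p$ is a probability law. Take $\bar A=0$, and let the adversary draw $w_t$ from this law whenever $\xi_t=1$. The trajectory then has law $\PP_*$. The disturbances are bounded by $B+1$. Given an attack and $\F_t$, we have $\phi_{t+1}=1$ with probability at least $\epsilon/(24p)\ge\lambda^2$. Thus Assumptions~\ref{as:stab}--\ref{as:exc} hold.

For any estimator, averaging over $b$ gives
\[
\E_b\,\PP_b\bigl(|\hat a-\tfrac12|\ge\tfrac14\bigr)=\PP_*\bigl(|\hat a-\tfrac12|\ge\tfrac14\bigr)\ge1-\PP_*\bigl(|\hat a|\ge\tfrac14\bigr).
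\]
This proves the first claim. If a sequence of estimators were consistent under $\PP_*$ and every $\PP_b$, the left side would tend to zero by dominated convergence, while the right side would tend to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
Let $u=(1,\dots,1)^\top/\sqrt n$, $h=\sqrt n\,\sigma/2$, and $\alpha=16/\kappa^2\le1-2p$. Take
\[
x_0=0,\qquad\phi(x)=L\max\{u^\top x-h/2,0\},\qquad\bar A=\pm u/(2L).
\]
At an attack time, with probability $\alpha$ the adversary moves the next state to $hu$. Otherwise it chooses $w_t=-2\bar A\phi_t$, which imitates the opposite sign of $\bar A$.

Then $x_t=y_tu$ with $y_t\in\{0,\pm h/4,h\}$, and $\phi_t=(K/4)\ind\{y_t=h\}$. Every disturbance coordinate is at most $5\sigma/8$ in absolute value. The second moment of the feature after an attack is $\alpha K^2/16=\lambda^2$. So Assumptions~\ref{as:stab}--\ref{as:exc} hold.

Under either sign, the indicators $\ind\{y_t=h\}$, $t\ge1$, are independent $\mathrm{Bernoulli}(p\alpha)$ variables. Given them, the only remaining data are the signs of $y_{t+1}$ at the $J$ times $t<T$ with $y_t=h\ne y_{t+1}$. These signs are independent with mean $\pm\theta$, where
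\[
\theta=\frac{1-2p+p\alpha}{1-p\alpha}\le2(1-2p).
\]
The Hellinger affinity of the two conditional laws is $(1-\theta^2)^{J/2}$. Their total variation distance is thus at most $\sqrt{1-(1-\theta^2)^J}\le\theta\sqrt J$. Since $\E J\le p\alpha T$, the two trajectory laws are within total variation $8(1-2p)\sqrt{pT}/\kappa$. Success probability $3/4$ under both signs requires this to be at least $1/2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:linear}}\label{sec:p4}

In both parts the assumed length suffices for \eqref{gram}. We work on that event and on $\mathcal E$.

\textbf{Part (a).} Let $S=\sum_{t<T}\sgn(w_t^{(i)})\phi_t$, with $\sgn(0)=0$. Then $-S$ is a subgradient of $f^{(i)}$ at $\bar a_i$. Any candidate satisfying \eqref{sharp} obeys
\[
\tau\|\tilde a_i-\bar a_i\|_\infty\le f^{(i)}(\bar a_i)-f^{(i)}(\tilde a_i)\le\sqrt m\,\|S\|\,\|\tilde a_i-\bar a_i\|_\infty.
\]
It therefore suffices to show $\tau>\sqrt m\|S\|$ for every $i$.

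Write $\phi(x)=\bar Bx$, $c_t=\E\sgn(w_t^{(i)})$, and $w_{-1}=x_0$. As in \cite[Lemma 3]{KL}, split
\[
S=\sum_{t<T}\bigl(\sgn(w_t^{(i)})-c_t\bigr)\phi_t+\sum_{j<T}\Bigl(\sum_{t=j}^{T-1}c_t\bar B(\bar A\bar B)^{t-j}\Bigr)w_{j-1}.
\]
By \cite{JN}, a sum of $T$ vector martingale differences $Y_t$ with $\E[e^{\|Y_t\|^2/s^2}\mid\text{past}]\le e$ has norm at most $\sqrt{2T}(1+y)s$, except with probability $e^{-y^2/3}$. In the first sum, insert $\ind\{\|\phi_t\|\le M\}$, which changes nothing on $\mathcal E$, and take $s=2M$. In the second sum, the deterministic matrices have norm at most $L/(1-\gamma)$, so take $s=K/(1-\gamma)$. Outside an event of probability $\delta/8$, this gives $\|S\|\le CM\sqrt{T\ell}$ for all $i$.

On the other hand, \eqref{gram} gives $\max_{t<T}\|\phi_t\|^2\ge\tr V/T\ge m\lambda^2/220$. So $\tau>\sqrt m\|S\|$ once $T^{1/4}\ge C\kappa\ell/(1-\gamma)$.

\textbf{Part (b).} An extra check can only remove certified candidates, so Proposition~\ref{prop:sound} persists. Put $g=1-2p$ and $X=M^2/(g\nu^2)\ge4m\ell$. The assumed length is $T\ge CX^4$, which implies \eqref{Tattack}. By Section~\ref{sec:p2}, it remains to show that $\bar A$ satisfies \eqref{sharp}.

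The triangle inequality gives $f^{(i)}(\bar a_i+v)-f^{(i)}(\bar a_i)\ge\sum_{t<T}\bar s_t|v^\top\phi_t|$. Apply Azuma's inequality to
\[
\sum_{t<T}\bigl(\bar s_t-\E[\bar s_t\mid\F_t]\bigr)|u^\top\phi_t|\,\ind\{\|\phi_t\|\le M\}
\]
at each point $u$ of a $1/T$-net of the unit sphere with at most $(3T)^m$ points. This sum is $2TM$-Lipschitz in $u$. Hence, outside an event of probability $\delta/8$, it is at least $-CM\sqrt{Tm\ell}$ for all unit $u$. Also, $\sum_{t<T}|u^\top\phi_t|\ge u^\top Vu/M\ge\Lambda/M$. Therefore, for all unit $u$,
\[
\sum_{t<T}\bar s_t|u^\top\phi_t|\ge M\Bigl(\frac T{220X}-C\sqrt{Tm\ell}\Bigr)\ge MT^{3/4}\ge\tau.
\]
This proves \eqref{sharp}. In each part, the failure probabilities sum to less than $\delta$. \qed

\section{Conclusion}\label{sec:conc}

One estimator can have the least-squares rate under zero-mean noise and recover the system exactly under sparse attacks, from a nearly optimal trajectory length. Symmetry of the noise is unnecessary. It suffices that no nonzero noise value have probability above $1/2$, and no larger constant suffices for general nonlinear basis functions. It remains open to find a certificate with comparable guarantees whose error degrades gradually when the unattacked samples contain small noise.

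\begin{thebibliography}{99}
\bibitem{KL} J. Kim and J. Lavaei, ``Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes,'' arXiv:2603.27586, 2026.
\bibitem{KL2} J. Kim and J. Lavaei, ``System identification under noise and attack regimes: Agnostic and composite robustness,'' arXiv:2602.07288, 2026.
\bibitem{simchowitz} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{COLT}, 2018.
\bibitem{prevailing} J. Kim and J. Lavaei, ``Prevailing against adversarial noncentral disturbances: Exact recovery of linear systems with the $l_1$-norm estimator,'' arXiv:2410.03218, 2024.
\bibitem{zhang} H. Zhang, B. Yalcin, J. Lavaei, and E. D. Sontag, ``Exact recovery guarantees for parameterized nonlinear system identification problem under sparse disturbances or semi-oblivious attacks,'' arXiv:2409.00276, 2024.
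\bibitem{huber} P. J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.
\bibitem{RL} P. J. Rousseeuw and A. M. Leroy, \emph{Robust Regression and Outlier Detection}. Wiley, 1987.
\bibitem{CKMY} S. Chen, F. Koehler, A. Moitra, and M. Yau, ``Online and distribution-free robustness: Regression and contextual bandits with Huber contamination,'' arXiv:2010.04157, 2020.
\bibitem{DPT} I. Diakonikolas, J. Park, and C. Tzamos, ``ReLU regression with Massart noise,'' arXiv:2109.04623, 2021.
\bibitem{CMP} M. B. Cohen, C. Musco, and J. Pachocki, ``Online row sampling,'' arXiv:1604.05448, 2016.
\bibitem{goranci} G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, and G. Z\"ocklein, ``An online sparsification algorithm from the book,'' arXiv:2607.23098, 2026.
\bibitem{WRB} L. Wasserman, A. Ramdas, and S. Balakrishnan, ``Universal inference,'' \emph{Proc. Natl. Acad. Sci.}, vol. 117, 2020.
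\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NeurIPS}, 2011.
\bibitem{AW} R. Ahlswede and A. Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{JN} A. Juditsky and A. Nemirovski, ``Large deviations of vector-valued martingales in 2-smooth normed spaces,'' arXiv:0809.0813, 2008.
\end{thebibliography}

\end{document}
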